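\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Multi-Source Worst-Case Peak Age of Information in Heterogeneous Multi-Hop Edge Computing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age of Information (AoI) guarantees are hard to give when updates of very different sizes and rates share a chain of channels and servers. We consider generate-at-will sources with arbitrary routes and deterministic service times, on resources that may interrupt and resume service. Suppose that no route repeats a resource and that update frequencies $\lambda_m$ induce loads $\rho_j<1$. We show that a periodic policy keeps the age of every source $m$, at all times, below $1/\lambda_m+K\sum_j p_{mj}/(1-\rho_j)$, where $p_{mj}$ is the service time at resource $j$ and $K$ is a large absolute constant. With $K=1$, this expression is the classical mean value for processor-sharing networks. Its second term is necessary up to the constant. Repeated visits cost a factor polylogarithmic in their number. For independent light-tailed service times, we obtain violation bounds under the mean loads, with a larger second term. We also give conditions under which these policies are asymptotically optimal, and approximate the set of achievable age deadlines under partial offloading by a linear program.
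\end{abstract}

\begin{IEEEkeywords}
Age of information, multi-source, multi-hop, mobile edge computing, service preemption, discrepancy
\end{IEEEkeywords}

\section{Introduction}

In an edge computing system, a measurement becomes useful only after a sequence of transmission and computation steps. Its freshness at the monitor is described by the \emph{Age of Information} (AoI) \cite{kaul} and by the peaks of the age process (PAoI) \cite{costa}. Zhu and Gong \cite{zhu} studied the average PAoI of statistically identical sources that share one channel and one server, and reduced the scheduling problem to a choice of frequencies. They motivate PAoI by applications in which the age must stay below a threshold. They leave non-identical sources and multi-hop offloading for future work.

This paper takes up these three concerns together. We ask whether frequencies still determine what is achievable when every source has its own route and service times, and when \emph{every} peak must be small.

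For averages there is a classical benchmark. Let source $m$ generate Poisson updates of rate $\lambda_m$, and let every resource use processor sharing. By the product-form theorem \cite{kelly}, the mean inter-generation time plus the mean system time is
\begin{equation}\label{eq:kelly}
\frac1{\lambda_m}+\sum_j\frac{p_{mj}}{1-\rho_j},
\end{equation}
where $p_{mj}$ is the service needed at resource $j$ and $\rho_j$ is its load. Individual peaks, however, are unbounded. Reserving a rate for each source gives a hard bound, but that bound charges about one period $1/\lambda_m$ at every stage \cite{parekh}. We show that \eqref{eq:kelly} itself can be made a hard bound, by multiplying only its second term by an absolute constant.

\subsection{Main Results}

Resources work in parallel and may interrupt and resume service. Service times are deterministic except in the second item.
\begin{itemize}
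\item If all loads are below one and no route repeats a resource, a periodic policy meets \eqref{eq:kelly} at all times and for all sources, with a constant $K$ on the second term (Theorem~\ref{thm:main}). The constant does not depend on the network, the route lengths, the loads, or the spread of service times and periods. Visiting a resource $\nu$ times multiplies its term by $\log_2^6(2\nu)$.
\item For independent light-tailed service times, the same construction gives geometric violation bounds at all frequencies whose \emph{mean} loads are below one (Theorem~\ref{thm:random}). The additive term is then larger.
\item For routes without repeats, one policy is within a constant factor of optimal for weighted worst-case PAoI, average PAoI and average AoI at once. The factor tends to one when total service times are small compared with update periods (Theorem~\ref{thm:opt}).
\item When sources may choose among offloading routes, a linear program describes the achievable age deadlines up to an explicit relaxation (Theorem~\ref{thm:offload}).
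\item The second term of \eqref{eq:kelly} is necessary up to a constant (Proposition~\ref{prop:tight}).
\end{itemize}

\subsection{Related Work}

\textbf{Age Guarantees:} Hard age thresholds on a single channel with unit packets lead to pinwheel-type scheduling problems \cite{li,fishburn}. Violation probabilities have been bounded for a periodic source on a tandem \cite{champati} and for periodic sources sharing a server \cite{lin}.

\textbf{Multi-Hop Networks:} Ref.~\cite{bedewy} establishes age-optimality results for a single flow. For several flows of unit packets, \cite{tripathi} analyzes randomized policies, whose age again contains one inverse frequency per hop.

\textbf{Per-Packet Delay:} The closest guarantee is due to Andrews \emph{et al.} \cite{andrews}, who build on \cite{lmr}. For unit packets, exogenous arrivals and loads bounded away from one, they obtain delay $O(1/\lambda_m+\text{hops})$. Theorem~\ref{thm:main} allows arbitrary service times and has the optimal dependence on each $1-\rho_j$. By choosing the generation times, it also makes the coefficient of $1/\lambda_m$ equal to one.

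\textbf{Shop Scheduling:} With one common period, the problem becomes a job shop makespan problem. For acyclic preemptive shops with congestion $C$ and dilation $D$, Feige and Scheideler \cite{fs} proved the bound $O(C+D\log\log p_{\max})$. Our bound has no such factor, but our subject is the separate guarantee for each source when periods differ without restriction.

\textbf{Techniques:} Fixing hierarchical delays one level at a time while tracking expected loads is Rothvoss's method \cite{rothvoss}. Weighted blocks separated by gaps, with one sign per block and scale, appear in \cite{flowshop}, which proves a logarithmic bound for non-preemptive flow shops. Step~1 of our construction has this form. We choose the signs using the recent proof of the Koml\'os conjecture \cite{gfl,kl}. The main additions here are a sampler that randomizes generation times while barely lengthening any gap, and an error analysis across all periods that is proportional to the spare capacity of each resource.

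\section{System Model And Problem Formulation}

\subsection{System Model}

There are $M$ sources and finitely many \emph{resources}, each a channel or a server. Source $m$ has a \emph{route} $R_m$, which is a finite nonempty sequence of \emph{operations}. Operation $o$ needs $p_o>0$ units of service at resource $j(o)$. An update can be generated at any time, and it is delivered once its operations have been completed in order.

A resource serves one operation at a time at unit speed, and it may interrupt an operation and resume it later. Different resources work in parallel, and waiting updates are buffered. The topology of \cite{zhu} has two resources and routes of two operations. In that paper, preemption discards the interrupted update and the buffer has size one.

\subsection{Problem Formulation}

The age $\Delta_m(t)$ is $t$ minus the generation time of the freshest delivered update of source $m$, with $\Delta_m(0)=0$. A \emph{peak} is the value of the age just before it drops. We use three metrics:
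\begin{itemize}
\item the worst-case PAoI $\hat P_m=\sup_t\Delta_m(t)$;
\item the average PAoI $\bar P_m$, the upper limit of the mean of the first $n$ peaks, taken as infinite if there are finitely many peaks;
\item the average AoI $\bar\Delta_m=\limsup_{T\to\infty}\frac1T\E\int_0^T\Delta_m(t)\,dt$.
\end{itemize}
For deterministic service times, we consider one sample path of a policy, so that $\bar P_m\le\hat P_m$.

\subsection{Symbol Definitions for Each Source}

Let $p_{mj}$ be the total service time of $R_m$ at resource $j$, and let $d_m=\sum_jp_{mj}$. For $o\in R_m$, let $\nu_o$ be the number of operations of $R_m$ at $j(o)$, and put $\ell_o=\log_2(2\nu_o)$. Thus $\ell_o=1$ if the route does not repeat that resource. Given frequencies $\lambda_m>0$, define
\[
\rho_j=\sum_m\lambda_mp_{mj},\qquad \eps_j=1-\rho_j.
\]
When all $\rho_j<1$, define also
\[
D_m=\sum_{o\in R_m}\frac{\ell_o^6\,p_o}{\eps_{j(o)}}.
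\]
A \emph{power of two} is $2^i$ with $i\in\mathbb Z$. A \emph{dyadic interval} is $[a2^i,(a+1)2^i)$ with $a,i\in\mathbb Z$.

\section{Scheduler and Sampler}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ with the following property. If $\rho_j<1$ for all $j$, then there is a periodic policy under which every update of every source $m$ is delivered within $KD_m$ of its generation, and
\[
\hat P_m\le\frac1{\lambda_m}+KD_m,\qquad
\bar\Delta_m\le\frac1{2\lambda_m}+KD_m.
\]
This remains true if the $p_o$ are only upper bounds on the service times.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The policy consists of a local scheduler and a precomputed sampler.

\subsection{Scheduler}

A \emph{timetable} lists the generation times of each source. It also assigns to every operation of every update a dyadic interval, called its \emph{window}. The windows of an update are disjoint, follow the order of the route, and begin no earlier than its generation.

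\begin{definition}
\textbf{Window Scheduler:} Among the unfinished operations whose windows contain the current time, a resource serves one with the shortest window. Ties are broken in a fixed order. An update is discarded if one of its operations is unfinished when its window ends.
\end{definition}

\begin{lemma}\label{lem:window}
Suppose that the operations at a resource whose windows lie in a dyadic interval $W$ need at most $|W|$ service in total. Then no operation with window $W$ at that resource causes a discard.
\end{lemma}
\begin{proof}
Dyadic intervals are nested or disjoint. While such an operation is unfinished, the resource therefore serves only operations whose windows lie in $W$. If it were unfinished at the end of $W$, these operations would need more than $|W|$ service.
\end{proof}

\subsection{Sampler}

It remains to construct a timetable that overloads no interval.

\begin{theorem}\label{thm:table}
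There is an absolute constant $\gamma\ge16$ with the following property. Suppose that all $\rho_j<1$. Choose powers of two
\begin{equation}\label{eq:q}
q_o\ge\gamma\,\ell_o^6\,p_o/\eps_{j(o)},
\end{equation}
and let $Q_m$ be the least power of two with $Q_m\ge\sum_{o\in R_m}q_o$. Then there is a periodic timetable, in which operation $o$ has windows of length $q_o$, such that:
\begin{enumerate}
\item[(a)] The generation times $(s_u)_{u\in\mathbb Z}$ of source $m$ satisfy
\[
6Q_m\le s_{u+1}-s_u\le 1/\lambda_m+34Q_m,
\]
and the windows of update $u$ lie in $[s_u,s_u+6Q_m)$.
\item[(b)] For every resource $j$ and dyadic interval $I$, the sum of $p_o$ over the windows at $j$ contained in $I$ is at most $(1-\eps_j/2)|I|$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:table}.
\end{proof}

To spread the load, each generation time must range over a sizable part of a period. Moving updates independently by that much would create long gaps. We therefore move long runs of updates together, and shorten the nominal gap between two runs by the largest possible relative displacement. The lost time is returned evenly to all gaps and costs only $O(Q_m)$ in each.

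\begin{remark}\label{rem:np}
If all windows at a resource have the same length, the window scheduler never interrupts and resumes an operation there. Theorem~\ref{thm:main} therefore allows non-preemptive resources, provided that in $D_m$ each $\ell_o^6p_o$ at such a resource is replaced by the largest value of this quantity at that resource. For identical sources this changes nothing when routes have no repeats.
\end{remark}

\subsection{Random Service Times}

Now let all service times be independent and unknown in advance. Suppose that each service time $S_o$ of operation $o$ has mean $p_o$ and, for some $\beta_o>0$, satisfies
\begin{equation}\label{eq:mgf}
\E e^{zS_o}\le\exp\Big(\frac{zp_o}{1-z\beta_o}\Big),\qquad 0\le z<1/\beta_o.
\end{equation}
This holds for exponential and Gamma times with scale $\beta_o$, and for times bounded by $\beta_o$. Loads are computed from the means.

\begin{theorem}\label{thm:random}
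Suppose that all $\rho_j<1$. Choose $\theta$ so that $\delta_m=|R_m|e^{-\theta}<1$ for all $m$, and put
\[
\tilde D_m=D_m+\theta\sum_{o\in R_m}\beta_o/\eps_{j(o)}^2.
\]
There is a periodic timetable under which, for all $m$, all $t\ge0$ and all integers $i\ge1$,
\begin{gather*}
\Pr\big[\Delta_m(t)>i\,(1/\lambda_m+K\tilde D_m)\big]\le\delta_m^{\,i},\\
\bar\Delta_m\le\frac{1+\delta_m}{1-\delta_m}\Big(\frac1{2\lambda_m}+K\tilde D_m\Big).
\end{gather*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:random}.
\end{proof}

\section{Parameter Optimizations}

In this section, no route visits a resource more than $\nu$ times, and $\ell=\log_2(2\nu)$.

\subsection{Frequency Optimization}

Given weights $w_m>0$, let $d=\sum_mw_md_m$ and
\begin{equation}\label{eq:V}
V=\min\Big\{\sum_m\frac{w_m}{\lambda_m}:\ \lambda_m>0,\ \rho_j\le1\text{ for all }j\Big\}.
\end{equation}
This problem is convex. Its solution is $\lambda_m^*=(w_m/\sum_j\mu_jp_{mj})^{1/2}$, where the $\mu_j\ge0$ are Lagrange multipliers. It is the counterpart of the square-root rule in \cite{zhu}.

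\begin{theorem}\label{thm:opt}
(a) For deterministic service times, every policy has
\[
\sum_mw_m\bar P_m\ge V+d,\qquad\sum_mw_m\bar\Delta_m\ge V/2+d.
\]
With $\Xi=(K+1)\ell^6(\sqrt{Vd}+d)$, one periodic policy has
\[
\sum_mw_m\hat P_m\le V+\Xi,\qquad\sum_mw_m\bar\Delta_m\le V/2+\Xi.
\]

(b) Let the service times be independent and satisfy \eqref{eq:mgf}. Suppose also that $\E(S_o-x)^+\le p_o\Pr[S_o>x]$ for all $x\ge0$, as holds for exponential times. Put $n=\max_m|R_m|$ and $\beta=\sum_mw_m\sum_{o\in R_m}\beta_o$. Along any sequence of systems with
\[
\big(\ell^6d+\beta\ln(2n)\big)/V\to0,
\]
the infimum of $\sum_mw_m\bar\Delta_m$ over causal policies is $(1+o(1))V/2$. Periodic timetables attain this value.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

For bounded $\nu$, part (a) gives a constant ratio in every system and the ratio $1+O(\sqrt{d/V})$ when $d\le V$.

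\subsection{Route Optimization}

Under partial offloading, source $m$ may send each update along any route $R$ in a finite set of its own. Let $p_{Rj}$ be the service time of $R$ at $j$, and let $d_R=\sum_jp_{Rj}$. Service times are deterministic. For deadlines $\tau_m>0$, consider rates $\lambda_{mR}\ge0$ such that
\begin{equation}\label{eq:LP}
\begin{gathered}
\sum_R\lambda_{mR}=\frac1{\tau_m}\ \ \forall m,\qquad
\sum_{m,R}\lambda_{mR}\,p_{Rj}\le1\ \ \forall j,\\
\lambda_{mR}=0\ \text{ whenever }d_R>\tau_m.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:offload}
If some policy has $\hat P_m\le\tau_m$ for all $m$, then \eqref{eq:LP} is feasible. Conversely, take a solution of \eqref{eq:LP}, and let $d_m^*\le\tau_m$ be the largest $d_R$ with $\lambda_{mR}>0$. For every $\eps\in(0,1)$, there is a periodic policy that uses one route per source and has
\[
\hat P_m\le\frac{\tau_m}{1-\eps}+\frac{K'\ell^6d_m^*}{\eps}\qquad\text{for all }m,
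\]
where $K'$ is an absolute constant.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:offload}.
\end{proof}

\section{Tightness of the Results}

By the first part of Theorem~\ref{thm:offload}, the coefficient of $1/\lambda_m$ in the peak bound cannot be lowered. The next result concerns the additive term.

\begin{proposition}\label{prop:tight}
Fix a source whose route has no repeats and has service times $p_j$. Fix $\eps_j,\eta\in(0,1)$, a constant $K''>0$, and a frequency $\lambda$ with $\lambda p_j\le\eta\eps_j/2$ and $\lambda p_j<1-\eps_j$ for all $j$. One can add sources so that $\rho_j=1-\eps_j$ and the following holds. If every added source has $\hat P_m\le1/\lambda_m+K''D_m$, then every delivered update of the fixed source has system time at least $(1-\eta)\sum_jp_j/\eps_j$.
\end{proposition}
\begin{proof}
Put $v_j=1-\eps_j-\lambda p_j$. At each resource $j$, add $n$ sources with a single operation of length $n^{-2}$ and frequency $nv_j$. Their age bound is $P=1/(nv_j)+K''/(n^2\eps_j)$.

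Every interval of length $P$ then contains the whole service of an update from each of these sources. In an interval of length $T$, they take at least $(T/P-1)/n$ service. An operation of length $p_j$ therefore needs an interval of length
\[
T\ge\frac{p_j-1/n}{1-1/(nP)}.
\]
As $n\to\infty$, this tends to $p_j/(\eps_j+\lambda p_j)\ge(1-\eta/2)p_j/\eps_j$. Take $n$ large and sum over $j$.
\end{proof}

On a long route of equal stages, $1/\lambda$ can be negligible compared with $\sum_jp_j/\eps_j$. Hence the additive term is also needed in the bound on $\hat P_m$.

Preemption cannot simply be dropped either. Take one resource and two sources with service times $1$ and $\sigma$ and frequencies $1/4$ and $1/(4\sigma)$. Theorem~\ref{thm:main} gives $\hat P_2=O(\sigma)$. Without preemption, serving the first source even once forces $\hat P_2\ge1$.

\section{Conclusions}

For deterministic service times, resumable preemption and routes without repeats, the loads and the service times determine the achievable worst-case ages up to an absolute constant. The coefficient of the update period is exactly one.

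Several limitations remain. The constant $K$ is far too large for direct use, and we claim no running time for computing the timetable. We have not removed the factor $\log_2^6(2\nu)$ for repeated visits, and we do not know whether any such factor is needed. The additive term for random service times is not claimed to be tight.

\appendices

\section{Proof of Theorem~\ref{thm:table}}\label{app:table}

We use the following theorem of Guo, Fang and Lu \cite[Theorem 1.1]{gfl}. Any finitely many vectors of Euclidean norm at most $1$ have a signed sum of sup norm at most $\kappa=3\sqrt{2\pi}$. The binary rounding argument of \cite{lsv} gives the form that we need.

\begin{lemma}\label{lem:round}
Let $X_1,\dots,X_n$ be random vectors, each taking finitely many values in the Euclidean unit ball. There are values $x_i$ of $X_i$ with $\|\sum_i(x_i-\E X_i)\|_\infty\le2\kappa$.
\end{lemma}
\begin{proof}
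Suppose first that all probabilities are multiples of $2^{-a}$, where $a\ge1$. For each $i$, the values whose probabilities are odd multiples of $2^{-a}$ are even in number. Pair them, and sign the vectors $(x-x')/2$ of all the pairs by the cited theorem. Move mass $2^{-a}$ within each pair according to its sign.

All probabilities are now multiples of $2^{1-a}$, and $\sum_i\E X_i$ has moved by at most $2\kappa2^{-a}$ in sup norm. Repeating this until $a=0$ proves the claim. General probabilities follow by approximation, since there are finitely many choices of values.
\end{proof}

Steps 1 and 2 define a family of timetables, indexed by \emph{phases} and \emph{bits}, all of which satisfy (a). Steps 3--5 select one that satisfies (b). Levels $h$ are always powers of two. At level $h=2^kq_o$ with $k\ge0$, operation $o$ has \emph{weight}
\[
\omega(k)=2^{-k}(k+1)^{-2}.
\]
At levels $h<q_o$, its weight is zero.

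\textbf{Step 1: Windows of one update.} Fix a source and omit its index. For each level $h$ with $\min_oq_o\le h<Q$, scan the route and close a block as soon as its weight reaches $1$. Each block has weight below $2$. The number of boundaries between blocks is at most the total weight. Hence
\begin{equation}\label{eq:slack}
\sum_hh\cdot\#\{\text{boundaries at }h\}\le\sum_oq_o\sum_{k\ge0}\frac1{(k+1)^2}\le2Q.
\end{equation}
In every update, each block has its own bit. Write $b_h(o)\in\{0,1\}$ for the bit of the level-$h$ block that contains $o$.

Number the operations in order and put $a_1=0$. Obtain $a_{o+1}$ from $a_o$ by adding $3q_o$ and all levels $h$ that have a boundary between $o$ and $o+1$. Let
\[
z_o=a_o+\sum_{h<Q}h\,b_h(o).
\]
A bit can change only at a boundary, so $z_{o+1}\ge z_o+3q_o$. By \eqref{eq:slack}, the disjoint intervals $[z_o,z_o+3q_o)$ lie in $[0,6Q)$.

Let $\hat a_o$ be the multiple of $q_o$ in $[a_o+q_o,a_o+2q_o)$. Relative to the generation time, the window of $o$ starts at
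\[
\hat a_o+\sum_{q_o\le h<Q}h\,b_h(o).
\]
Since $\sum_{h<q_o}h\,b_h(o)<q_o$, this start exceeds $z_o$ by an amount in $(0,2q_o)$. The window thus lies in $[z_o,z_o+3q_o)$. So for all bits, the windows are disjoint, in order, and contained in $[0,6Q)$.

\textbf{Step 2: Generation times.} Put $x=\max\{1/\lambda,10Q\}$, and let $Y$ be the largest power of two not exceeding $x/10$. Then $Q\le Y$ and $10Y\le x<20Y$. Define
\[
H=32Y^2/Q,\qquad N=\lfloor H/x\rfloor.
\]
The source will generate $N$ updates per period $H$. Since $Y/Q$ is an integer,
\begin{equation}\label{eq:N}
Y/Q\le N<4Y/Q,\qquad x\le H/N\le x+20Q.
\end{equation}

For each level $h=2^iQ<Y$ with $i\ge0$, divide the $N$ updates of each period into blocks of $2^i(i+1)^2$ consecutive updates. The last block of a period may be shorter. The operations of one update have total weight at most $2^{-i}(i+1)^{-2}$ at this level, so each block has weight at most $1$. Each block has its own bit, and we write $b_h(u)$ for the bit of the block that contains update $u$.

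Let $g_u<Y$ be the sum of the levels at which a block ends with update $u$. Its mean over a period satisfies
\[
\bar g\le\sum_{i\ge0}\frac{Q}{(i+1)^2}+\frac YN\le3Q.
\]
Define $c_u$ for $u\in\mathbb Z$ by
\[
c_0=0,\qquad c_{u+1}=c_u+H/N+\bar g-g_u.
\]
Then $c_{u+N}=c_u+H$. Let $\hat c_u$ be $c_u$ rounded down to a multiple of $Q$. The source has one \emph{phase} $\phi$, a multiple of $Y$ in $[0,H)$, and its generation times are
\[
s_u=\hat c_u+\phi+\sum_{Q\le h<Y}h\,b_h(u).
\]
From $u$ to $u+1$, the last sum increases by at most $g_u$. Therefore
\[
s_{u+1}-s_u\le H/N+\bar g+Q\le x+24Q\le1/\lambda+34Q.
\]
Also $\hat c_{u+1}-\hat c_u\ge x-Y-Q\ge8Y$, so $s_{u+1}-s_u\ge7Y\ge6Q$. This proves (a).

Let $H^*$ be the largest $H$ among the sources. All bits are repeated with period $H^*$, so there are finitely many of them. Operation $o$ of update $u$ has exactly one bit $b_h$ at each level $q_o\le h<Y$, and its window starts at
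\begin{equation}\label{eq:start}
y=\hat c_u+\hat a_o+\phi+\sum_{q_o\le h<Y}h\,b_h.
\end{equation}
This is a multiple of $q_o$, so the window is dyadic.

We record a covering property that holds for all phases and bits. Fix a source, a resource that it visits $\nu$ times, a window length $q$, and a level $h=2^kq\le Y$. Consider the intervals $[y,y+h)$, where $y$ ranges over the starts of the corresponding windows. Then
\begin{equation}\label{eq:cover}
\text{no point lies in more than }\min\{\nu,2^k\}\text{ of them}.
\end{equation}
The bound $2^k$ holds because the starts are distinct multiples of $q$. For the bound $\nu$, note that the intervals of update $u$ lie in $[\hat c_u+\phi,\hat c_u+\phi+7Y)$. These ranges are disjoint for different $u$.

\textbf{Step 3: A balancing lemma.} A \emph{class} $\chi$ is a label that specifies a resource $j$, a window length $q$, a level $h=2^kq$ with $k\ge0$, and a circle $\mathbb R/L\mathbb Z$, where $L\ge2h$ is a power of two. A \emph{box} of this class consists of an operation $o$ at $j$ with $q_o=q$ and an arc $J$ of length $h$ whose endpoints are multiples of $q$. The box has weight $\omega(k)$ and density $(p_o/h)\one_J$.

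A \emph{bundle} is a finite family of boxes from one source that has total weight at most $4$ and satisfies \eqref{eq:cover} within each class. Its density in a class is the sum of the densities of its boxes in that class.

\begin{lemma}\label{lem:balance}
Take finitely many random bundles, each with finitely many outcomes. One can choose an outcome of each so that, in every class and at every point, the total density differs from its expectation by at most
\[
\eta_{j,k}=C_1(\eps_j/\gamma)(k+1)^{-7/2},
\]
where $C_1$ is an absolute constant.
\end{lemma}
\begin{proof}
Split each arc into its maximal dyadic subintervals. Their lengths lie between $q$ and $h$, with at most two of each length, so there are at most $2(k+1)$ pieces. By \eqref{eq:q},
\[
\alpha_o:=\gamma p_o/(\eps_jq)\le\ell_o^{-6}.
\]
Represent a bundle by a vector indexed by pairs $(\chi,I)$, where $I$ is a dyadic arc with $q\le|I|\le h$. Its entry is $2^{-k}(k+1)^{9/2}\sum\alpha_o$, where the sum runs over its boxes of class $\chi$ that have $I$ as a piece. By \eqref{eq:cover}, this sum has at most $a=\min\{\nu_o,2^k\}$ terms.

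The function $\psi(a)=a/\log_2^{12}(2a)$ is positive and continuous on $[1,\infty)$, and it is eventually increasing. So there is an absolute constant $C_0$ with $\psi(a)\le C_0\psi(a')$ whenever $1\le a\le a'$. Hence
\[
a\,\alpha_o^2\le\psi(a)\le C_0\,2^k(k+1)^{-12}.
\]
By the Cauchy--Schwarz inequality, the squared norm of the vector is at most
\[
\sum_{\text{boxes}}2(k+1)\,4^{-k}(k+1)^9\,a\,\alpha_o^2
\le2C_0\sum_{\text{boxes}}\omega(k)\le8C_0.
\]
Lemma~\ref{lem:round} now gives outcomes for which every coordinate of the sum is within $C_1=2\kappa\sqrt{8C_0}$ of its expectation.

Finally, $p_o/h=(\eps_j/\gamma)2^{-k}\alpha_o$. The density at $t$ is therefore $(\eps_j/\gamma)(k+1)^{-9/2}$ times the sum of the $k+1$ coordinates $(\chi,I)$ with $t\in I$.
\end{proof}

\textbf{Step 4: Choosing phases and bits.} For one operation of one update, write $q=q_o$ and $p=p_o$, and let $W$ be its window. For $q\le h\le Y$, let $y_h$ be \eqref{eq:start} with all bits below level $h$ set to zero. Put $J_h=[y_{2h},y_{2h}+h)$ for $h<Y$.

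Since $y_h=y_{2h}+hb_h$, telescoping the functions $(p/h)\one_{[y_h,y_h+h)}$ gives
\begin{multline}\label{eq:tele}
\frac pq\one_W(t)=\frac pY\one_{[y_Y,y_Y+Y)}(t)\\
+\sum_{q\le h<Y}\Big(\frac12-b_h\Big)\frac ph\big(\one_{J_h}(t)-\one_{J_h}(t-h)\big).
\end{multline}

\emph{Phases.} For each source, take the boxes $[y_Y,y_Y+Y)$ of all operations in one period. Give them the classes $(j,q,Y,Q)$, which have level $Y$ and a circle of length $H=32Y^2/Q$. One update has weight at most $Q/Y$. By \eqref{eq:N} and \eqref{eq:cover}, these boxes form a bundle.

Let $\phi$ be uniform. The translates of an arc of length $Y$ by multiples of $Y$ tile the circle, so each box has the constant expected density $p/H$. Let $\rho_{j,q}$ be the total expected density at resource $j$ with window length $q$. Since $N/H\le\lambda$ for every source,
\[
\sum_q\rho_{j,q}\le\rho_j.
\]
Fix all phases by Lemma~\ref{lem:balance}. The deviation $B_{j,q,Y,Q}$ in each class is bounded by $\eta_{j,k}$, where $Y=2^kq$. It has period $H$. Its integral over a period is zero, because the mass of a box does not depend on $\phi$.

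\emph{Bits.} Treat the levels in decreasing order. At level $h$, the intervals $J_h$ are already determined. For each block of this level, take the boxes $J_h$ of its operations with $q\le h$. Give them the classes $(j,q,h)$ on the circle of length $H^*$. They form a bundle, by the weight bounds of Steps 1 and 2 and by \eqref{eq:cover} with the remaining bits set to zero.

Let the random outcome be this bundle if the block's bit is $0$ and the empty bundle if it is $1$, each with probability $1/2$. Lemma~\ref{lem:balance} fixes all bits of level $h$ so that the functions
\[
G_{j,q,h}(t)=\sum\Big(\frac12-b_h\Big)\frac ph\one_{J_h}(t)
\]
are bounded in absolute value by $\eta_{j,k}$, where $h=2^kq$. Here the sum runs over all operations at $j$ that have window length $q$ and a bit at level $h$.

\textbf{Step 5: Summing the errors.} Let $F_{j,q}$ be the sum of $(p/q)\one_W$ over the windows of length $q$ at $j$. By \eqref{eq:tele},
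\begin{multline*}
F_{j,q}(t)=\rho_{j,q}+\sum_{Y,Q}B_{j,q,Y,Q}(t)\\
+\sum_{h\ge q}\big(G_{j,q,h}(t)-G_{j,q,h}(t-h)\big).
\end{multline*}
Fix a dyadic interval $I$. A window of length at most $|I|$ is either contained in $I$ or disjoint from it. So the sum in (b) equals $\sum_{q\le|I|}\int_IF_{j,q}$. The constant terms contribute at most $\rho_j|I|$. We group the other terms by $k$.

For a phase term with $Y=2^kq$, we have $q\le Q\le Y$ and $H\le2^{2k+5}q$. Its integral over $I$ vanishes when $|I|\ge H$, since $|I|$ is then a multiple of $H$. This leaves at most $2k+5$ values of $q$, each with at most $k+1$ values of $Q$. These terms contribute at most $(2k+5)(k+1)\eta_{j,k}|I|$.

For a bit term with $h=2^kq$, the integrals over $I$ and $I-h$ cancel on their overlap. The term contributes at most $2\min\{h,|I|\}\eta_{j,k}$. Moreover,
\[
\sum_{q\le|I|}\min\{2^kq,|I|\}\le(k+2)|I|.
\]

Altogether, the sum in (b) is at most $(\rho_j+C_2\eps_j/\gamma)|I|$, where
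\[
C_2=C_1\sum_{k\ge0}\frac{(2k+5)(k+1)+2(k+2)}{(k+1)^{7/2}}<\infty.
\]
Taking $\gamma=\max\{16,2C_2\}$ proves (b). \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Take the least powers of two allowed by \eqref{eq:q}, so that $Q_m\le4\gamma D_m$. Run the timetable of Theorem~\ref{thm:table} with the window scheduler, omitting the updates generated before time zero. By (b) and Lemma~\ref{lem:window}, no update is discarded, even if some service times are smaller than $p_o$.

Put $A=6Q_m$ and $\Gamma=1/\lambda_m+34Q_m$. By (a), every update is delivered within $A$. Let $s(t)$ be the last generation time in the timetable that is at most $t-A$. Then $\Delta_m(t)\le t-s(t)$. This also holds if $s(t)<0$, because $\Delta_m(t)\le t$.

All gaps are at most $\Gamma$. So $t-s(t)$ is at most $A+\Gamma$, and its time average is at most $A+\Gamma/2$. The theorem follows with $K=160\gamma$. \hfill$\square$

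\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

Let $q_o$ be the least power of two with
\[
q_o\ge\gamma\ell_o^6p_o/\eps_{j(o)}+16\theta\beta_o/\eps_{j(o)}^2.
\]
Then $Q_m\le4\gamma\tilde D_m$. Apply Theorem~\ref{thm:table} to the means, and sample the service times of all operations in the timetable in advance.

Fix a window $W$ at resource $j$. Let $S(W)$ be the total service time of the operations at $j$ whose windows lie in $W$. Each of them has $\beta_o\le\beta':=\eps_j^2|W|/(16\theta)$. By (b), their means sum to at most
\[
(1-\eps_j/2)|W|\le(1-\eps_j/4)^2|W|.
\]
With $z=\eps_j/(4\beta')$, condition \eqref{eq:mgf} gives $\E e^{zS(W)}\le e^{z(1-\eps_j/4)|W|}$. Hence
\[
\Pr[S(W)>|W|]\le e^{-z\eps_j|W|/4}=e^{-\theta}.
\]

Call an update \emph{good} if $S(W)\le|W|$ for each of its windows. An update of source $m$ is good with probability at least $1-\delta_m$, and good updates are delivered by Lemma~\ref{lem:window}. By (a), different updates of one source occupy disjoint time intervals. The events that they are good depend on disjoint sets of service times, and so they are independent.

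Use $A$, $\Gamma$ and $s(t)$ from Appendix~\ref{app:main}. If one of the last $i$ updates generated by time $t-A$ is good, then
\[
\Delta_m(t)\le t-s(t)+(i-1)\Gamma\le A+i\Gamma.
\]
This proves the tail bound. It also gives
\[
\E\Delta_m(t)\le t-s(t)+\Gamma\delta_m/(1-\delta_m).
\]
Averaging over $t$ proves the second bound. \hfill$\square$

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

(a) For the lower bounds, we may assume that the metric in question is finite for every source. Consider the deliveries that lower the age of source $m$. Let them occur at times $r_1<r_2<\cdots$, with generation times $s_1<s_2<\cdots$, and let $n_m(T)$ be their number by time $T$. Capacity gives $\sum_mn_m(T)p_{mj}\le T$ for every $j$.

The first $n$ peaks sum to
\[
r_n+\sum_{i<n}(r_i-s_i)\ge r_n+(n-1)d_m.
\]
Hence $\liminf_Tn_m(T)/T\ge1/(\bar P_m-d_m)$. These frequencies are therefore feasible in \eqref{eq:V}, which gives the first lower bound.

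After each delivery the age is at least $d_m$. By convexity,
\[
\int_{r_1}^T\Delta_m(t)\,dt\ge d_m(T-r_1)+\frac{(T-r_1)^2}{2n_m(T)}.
\]
So $\liminf_Tn_m(T)/T\ge1/(2(\bar\Delta_m-d_m))$, which gives the second lower bound.

For the upper bounds, apply Theorem~\ref{thm:main} to $(1-\eps)\lambda^*$ with $\eps=\sqrt d/(\sqrt V+\sqrt d)$. Then $D_m\le\ell^6d_m/\eps$, while $V/(1-\eps)=V+\sqrt{Vd}$ and $d/\eps=d+\sqrt{Vd}$.

(b) Fix a causal policy, a horizon $T$, and one operation of one update. Condition on all other service times and on the randomness of the policy. Let $x$ be the service that this operation would receive by time $T$ if it never finished. It actually receives $\min\{S_o,x\}$, and it finishes only if $S_o\le x$. By assumption,
\[
\E\min\{S_o,x\}=p_o-\E(S_o-x)^+\ge p_o\Pr[S_o\le x].
\]
Summing over operations gives $\sum_mp_{mj}\E n_m(T)\le T$.

We also have $\int_0^T\Delta_m\ge T^2/(2(n_m(T)+1))$. Apply Jensen's inequality, and let $T\to\infty$ along a sequence on which every $\E n_m(T)/T$ converges. This yields $\sum_mw_m\bar\Delta_m\ge V/2$.

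Conversely, apply Theorem~\ref{thm:random} to $(1-\eps)\lambda^*$ with $\theta=\ln(n/\eps)$. The weighted average age is at most
\[
\frac{1+\eps}{1-\eps}\Big(\frac{V}{2(1-\eps)}+\frac{K\ell^6d}{\eps}+\frac{K\beta\ln(n/\eps)}{\eps^2}\Big).
\]
For fixed $\eps$, the last two terms are $o(V)$. Now let $\eps\to0$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:offload}}\label{app:offload}

Suppose that $\hat P_m\le\tau_m$ for all $m$. Divide time into intervals of length $\tau_m$. Each one after the first contains both the generation and the delivery of some update of source $m$, and the route of that update has $d_R\le\tau_m$. Select one such update per interval. Along a subsequence of horizons, the empirical rates of the selected routes converge to a solution of \eqref{eq:LP}.

Conversely, define $\lambda_m$ by
\[
\frac1{\lambda_m}=\frac{\tau_m}{1-\eps}+\frac{4\kappa d_m^*}{\eps}.
\]
Let source $m$ choose route $R$ with probability $\tau_m\lambda_{mR}$. Every expected load is at most $1-\eps$. The random vector $(4\kappa/\eps)\lambda_m(p_{Rj})_j$ has Euclidean norm at most $4\kappa\lambda_md_m^*/\eps\le1$.

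By Lemma~\ref{lem:round}, some choice of one route per source has all loads at most $1-\eps/2$. For these routes, $D_m\le2\ell^6d_m^*/\eps$. Theorem~\ref{thm:main} gives the claim with $K'=4\kappa+2K$. \hfill$\square$

\end{document}
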